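# On the Limits of Quadratic Conditions for Broken Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract** No-gap quadratic conditions for extremals with discontinuous controls are known when the control gradients of the active mixed constraints are linearly independent. We show that they do not extend to positively linearly independent gradients, even if linear independence is lost only at the instant of a break. In polynomial examples satisfying the strict minimum principle, the known quadratic condition fails at a global minimum and no other quadratic form can replace it. Moreover, a nonoptimal extremal can be, for every $N$, a strict local minimum among controls with at most $N$ switchings. We then prove no-gap conditions with a nonquadratic corner term. They hold for normal extremals on a fixed interval with endpoint equality constraints, under strict complementarity and the strengthened Legendre condition, if the active set is constant between breaks and the other constraints are reached transversally. Under a strict isoperimetric inequality at the corner, $N$ switchings determine the corner term up to $O(1/N)$, and this order is attained.

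**Keywords** Broken extremal · Extended weak minimum · Mixed constraints · Positive linear independence · Sliding regime · Quadratic form

**Mathematics Subject Classification** 49K15

## 1 Introduction

A pair of second-order conditions has no gap if the necessary one asks a certain function to be nonnegative on the critical cone and the sufficient one asks the same function to be positive. For an extremal with discontinuous control, this function must account for displacements of the breaks. Suitable quadratic forms go back to Henrion [2] and Shnol' [3]. The general theory is due to Milyutin and Osmolovskii [4, 5]; it was extended to mixed inequality constraints in [6, 7], see also [8]. In this theory the control gradients of the active mixed constraints are linearly independent. Each break contributes quadratic terms to a form $\Omega$, together with a sign condition $D\ge 0$ which follows from the minimum principle.

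To find $\Omega$, it is enough to move the existing breaks. Osmolovskii [1] made this explicit for mixed equality constraints by deriving $\Omega$ from a change of the time variable. A related reduction was used by Dmitruk and Kaganovich [9]. Variations of the existing switching times also underlie the conditions of Agrachev, Stefani and Zezza [10] for bang-bang controls, and those of Agrachev and Motta [11] for piecewise regular extremals with a state-independent control set. In the open problems of [1, Sect. 5, item 2], the change of time is expected to apply to mixed inequality constraints whose gradients are linearly, or positively linearly, independent.

Necessary conditions for a weak minimum with positively independent pure control constraints were given in [12]. It is also known, since Kawasaki [13], that infinitely many inequalities can add a curvature term to the second variation; see [14] for a general no-gap theory. An extra term under positive independence is therefore not surprising in itself.

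The aim of this paper is to show that, at a break, the extra term cannot in general be found by moving the break, or by inserting any bounded number of switchings. The most dangerous variation may be a sliding regime, although the extremal has a single switching, $D>0$, and the minimum principle is strict. Consequently, the change of time cannot yield no-gap conditions under positive independence. The sign condition is lost as well. Its place is taken by an isoperimetric inequality which does not follow from the minimum principle. For extremals that are nondegenerate in all other respects, we identify the correct conditions and show that our lower bound on the effect of $N$ switchings has the exact order.

Three tools are borrowed. The order of growth and the passage to weak limits follow [4–6]. The derivative of the minimized Hamiltonian is given by a formula of Gauvin–Janin type [15, 16], which we prove in the form we need. Relaxed controls are rounded on a grid in the usual way, cf. [17].

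Section 2 contains the examples and is elementary. In Sect. 3 we state and prove the no-gap conditions. In Sect. 4 we estimate the effect of $N$ switchings and determine when one switching suffices.

## 2 The Simplest Examples

Let $w^0=(x^0,u^0)$ be an admissible process on a fixed interval, whose control is piecewise continuous with set of jumps $\Theta$. As in [1], $w^0$ is a *$\Theta$-weak minimum* if it is optimal among the admissible processes for which $\|x-x^0\|_\infty$ is small and the graph of the control lies a.e. in a small neighbourhood of the closure of the graph of $u^0$.

Near $t_k\in\Theta$ such a control is close either to $u^0(t_k-)$ or to $u^0(t_k+)$. A passage from one of these two *branches* to the other is a *switching*.

**Definition 2.1** The process $w^0$ is an *$N$-switch minimum* if it is a $\Theta$-weak minimum among the processes having at most $N$ switchings near each break.

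In the time-changed problem of [1, Sect. 4.2], a small weak neighbourhood contains only processes with one switching near each break. Hence a 1-switch minimum is a weak minimum of that problem, and it satisfies every necessary condition obtained in this way.

### 2.1 Problems with a Free Endpoint

Let $\Gamma$ be a polynomial with $\Gamma(0)=\Gamma'(0)=0$. Consider the following problem with scalar state $x$ and control $(u,v)$:

$$\min\ \mathcal J=\int_{-1}^1(4v-2tu)\,dt+\Gamma(\xi),\qquad \xi:=1-x(1),\qquad \dot x=u,\quad x(-1)=0, \tag{1}$$

$$u(1-u)=0,\qquad v\ge0,\qquad v\ge(1-u)(t-2x)-ut. \tag{2}$$

The equality has control gradient $(\pm1,0)$, and increasing $v$ makes both inequalities strict. So the gradients are positively linearly independent at every feasible point.

The reference process is $u^0=\mathbf 1_{t>0}$, $v^0=0$, $x^0=t_+:=\max(t,0)$. Along it the last inequality reads $0\ge-|t|$, so linear independence fails only at $t=0$. The adjoint variable is $\psi\equiv0$, and the Hamiltonian exceeds its reference value by $4v+2|t|\,|u-u^0|$. Thus the *strict minimum principle* holds: for $t\ne0$ the minimizer is unique, and on the other branch the excess is at least a positive multiple of $|t|$.

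The critical subspace of [1] is parametrized by the shift $\xi$ of the break. Formulas (9) and (10) below give $D=2$ and $\Omega=(2+\Gamma''(0))\xi^2$. Finally,

$$\mathcal J(w)-\mathcal J(w^0)=P+\Gamma(\xi),\qquad P:=\int_{-1}^1\big(4v+2|t|\,|u-u^0|\big)\,dt.$$

**Theorem 2.1** *(a) Let $\Gamma=-c\xi^2$ and let $N$ be odd. Then*

- *$\Omega\ge0$ on the critical subspace iff $c\le1$;*
- *$w^0$ is a $\Theta$-weak minimum iff $c\le2$, and in this case it is a global minimum;*
- *$w^0$ is an $N$-switch minimum iff $c\le2+1/N$.*

*(b) Let $\Gamma=-2\xi^2-\xi^3$. Then $w^0$ is a strict $N$-switch minimum for every $N$, but it is not a $\Theta$-weak minimum.*

The theorem rests on the following exact bound.

**Lemma 2.1** *Every admissible process satisfies $P\ge2\xi^2$, and $P\ge3\xi^2$ if $\xi\le0$. If $N$ is odd, $u=u^0$ near $t=\pm1$, and $u$ has at most $N$ switchings, then*

$$P\ge\Big(2+\frac1N\Big)\xi^2. \tag{3}$$

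*For $0<\xi<1/2$, equality in (3) holds for a process with $N$ switchings such that $0\le v\le\xi$ and $u=u^0$ outside $[0,2\xi]$.*

*Proof* The function $a=t-x$ is nondecreasing from $-1$ to $\xi$, and $da=(1-u)\,dt$. We have

$$2\int|t|\,|u-u^0|\,dt=1+2\int t\,da=\xi^2+2\int x\,da .$$

By (2),

$$P\ge\xi^2+\int\big(2x+4(a-x)_+\big)\,da+4\int(-t)_+\,dx, \tag{4}$$

with equality for the least feasible $v$. All integrands are nonnegative.

If $\xi\le0$, then $-t=-a-x\ge|\xi|-x$, while $x$ runs from $0$ to $1+|\xi|$. So the last term in (4) is at least $2\xi^2$, and $P\ge3\xi^2$.

Let $\xi>0$. Since $2x+4(a-x)_+=2a+2|a-x|$, restricting the first integral to $a\ge0$ gives

$$P\ge2\xi^2+2\int_{0\le a\le\xi}|a-x|\,da .$$

Write $N=2n+1$. With at most $N$ switchings, $x$ takes on $\{u=0\}$ the value $0$ and at most $n$ other values. The points of $[0,\xi]$ within distance $h$ of these values form a set of measure at most $Nh$. Hence the last integral is at least $\int_0^{\xi/N}(\xi-Nh)\,dh=\xi^2/(2N)$. This proves (3).

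For equality, put $h=\xi/N$. Take $u=0$ up to $t=h$, then $u=1$ and $u=0$ alternately on $2n$ intervals of length $2h$, and $u=1$ afterwards. Take the least feasible $v$. The discarded terms of (4) vanish, and $\int_{a\ge0}|a-x|\,da=h^2/2+nh^2=\xi^2/(2N)$. □

*Proof of Theorem 2.1* Part (a) follows at once from the lemma. In (b), let $N$ be odd. For processes as in (3) with $|\xi|\le1/(2N)$, we get $P+\Gamma(\xi)\ge P/(4N+2)$, and $P>0$ unless $w=w^0$. On the other hand, the processes realizing equality in (3) with $\xi=2/N$ have $P+\Gamma(\xi)=-\xi^2/N<0$. They enter every $\Theta$-weak neighbourhood as $N\to\infty$. □

As $N$ grows, the processes of Lemma 2.1 approach the sliding regime $x=t/2$, $0\le t\le2\xi$.

One might hope to repair the theory by changing the quadratic form. To rule this out, release the left endpoint in (1). Put $\eta=x(-1)$ and $\xi=1-x(1)+\eta$, and let the endpoint cost be an arbitrary quadratic form $\Gamma(\xi,\eta)$. The multipliers do not depend on $\Gamma$, and the critical subspace is the $(\xi,\eta)$-plane. Here $\Omega=2(\Gamma+\xi^2)$, and any other choice of quadratic terms for the break leads to a form $2(\Gamma+Q)$.

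**Theorem 2.2** *There is no quadratic form $Q(\xi,\eta)$ such that both of the following hold for every quadratic form $\Gamma$:*

*(i) if $w^0$ is a $\Theta$-weak minimum, then $\Gamma+Q\ge0$;*

*(ii) if $\Gamma+Q$ is positive definite, then $w^0$ is a $\Theta$-weak minimum.*

*Proof* Apply the computation leading to (4) to $x-\eta$ in place of $x$. The only change is that $(a-x)_+$ becomes $(a-x-2\eta)_+$. Therefore

$$P\ge\xi^2,\qquad P\ge2\xi^2-8|\xi\eta| .$$

In the sector $0<\xi<2\eta$, the control $u=\mathbf 1_{t>\xi}$, $v=0$ is admissible for small $\xi$ and gives $P=\xi^2$.

Suppose that $Q$ exists. Applying (ii) to $\Gamma=-Q+\delta(\xi^2+\eta^2)$ and letting $\delta\downarrow0$, we get $Q\le\xi^2$ in the sector. Applying (i) to $\Gamma=-\xi^2$, we get $Q\ge\xi^2$ everywhere. So $Q=\xi^2$ on an open set, and hence identically.

Now take $\Gamma=-\frac32\xi^2+32\eta^2$. Then $P+\Gamma\ge\frac12(|\xi|-8|\eta|)^2$, so $w^0$ is a minimum. But $\Gamma+Q$ is negative at $(1,0)$, contrary to (i). □

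### 2.2 Problems with Fixed Endpoints

We turn to the optimality of short pieces of an extremal. In this subsection $a=x-t$ and $b=x$. Let $T>0$ and $D\in\mathbb R$, and let $\ell_j^\pm(a,b)$ be linear forms with $\ell_j^-(1,0)<0$ and $\ell_j^+(0,1)<0$. Consider

$$\min\int_{-T}^T(v-Dtu)\,dt,\qquad\dot x=u,\quad x(-T)=0,\quad x(T)=T, \tag{5}$$

$$u(1-u)=0,\qquad v\ge0,\qquad v\ge(1-u)\ell_j^-(a,b)+u\,\ell_j^+(a,b),\quad j=1,\dots,q. \tag{6}$$

The reference process is the same as before. Again the gradients are positively linearly independent, $\psi\equiv0$, and $D$ is the number given by (9). Put $e^\pm=\max(0,\ell_1^\pm,\dots,\ell_q^\pm)$. The strict minimum principle holds iff

$$D+e^-(0,1)>0,\qquad D+e^+(1,0)>0 .$$

**Theorem 2.3** *(a) Let $q=1$, $\ell_1^-=b-2a$ and $\ell_1^+=a-2b$. The strict minimum principle holds iff $D>-1$. For each $T>0$, the process $w^0$ is a $\Theta$-weak minimum iff $D\ge-1/2$.*

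*(b) For every $N$ there are data with $q=N+1$ such that the strict minimum principle holds and, for each $T>0$, the process $w^0$ is an $N$-switch minimum but not a $\Theta$-weak minimum.*

*Proof* Let $u\ne u^0$ be admissible. The point $(a,b)$ moves from $(T,0)$ to $(0,T)$, with $a$ nonincreasing and $b$ nondecreasing. Let $Y$ be the region between this curve and the axes. Its area is $\int a\,db=\int|t|\,|u-u^0|\,dt$.

Since $e^-(a,0)=e^+(0,b)=0$, the increment of the cost for the least feasible $v$ is

$$D\operatorname{meas}Y+\int\big(e^-|da|+e^+db\big)=\iint_Y\rho\,da\,db,\qquad\rho:=D+\partial_be^-+\partial_ae^+ .$$

Here $\rho$ is a step function of $\tau=\ln(b/a)$. In the open quadrant the curve is the graph of a function $\omega(\tau)=ab$, $\tau\in\mathbb R$, and its monotonicity means that $\ln\omega$ is 1-Lipschitz. As $da\,db=\frac12d\omega\,d\tau$, the increment equals

$$\frac12\int_{\mathbb R}\rho(\tau)\,\omega(\tau)\,d\tau. \tag{7}$$

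Finitely many switchings correspond to a piecewise linear $\ln\omega$ with finitely many pieces and slopes $\pm1$, the first slope being $+1$ and the last $-1$. In a $\Theta$-weak neighbourhood, $N$ switchings give at most $(N-1)/2$ local maxima of $\omega$. Conversely, a small positive multiple of any such $\omega$ comes from an admissible process in any prescribed $\Theta$-weak neighbourhood.

(a) Here $\rho=D+\mathbf 1_{|\tau|>\ln2}$. Since $\ln\omega$ is 1-Lipschitz,

$$\int_{|\tau|<\ln2}\omega\,d\tau\le\omega(\ln2)+\omega(-\ln2)\le\int_{|\tau|>\ln2}\omega\,d\tau,$$

with equalities for $\omega=\exp(-|\tau|)$. So (7) is always nonnegative iff $D\ge-1/2$.

(b) Let $\lambda$ be the piecewise linear function that vanishes outside $[0,1]$ and takes the values $0,1,0,-1,0,\dots$ at the successive multiples of $1/(4N)$ in $[0,1]$. We prescribe $\rho=1+8\lambda'$. This function has $N+1$ upward and $N+1$ downward jumps. Denote their positions by $\tau_i$ and their absolute sizes by $j_i$, and set

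$$e^-=\sum_{\rm up}j_i\big(b-a\exp\tau_i\big)_+,\qquad e^+=\sum_{\rm down}j_i\big(a-b\exp(-\tau_i)\big)_+,\qquad D=1-e^+(1,0).$$

Each $e^\pm$ is the maximum of zero and $N+1$ linear forms with the required signs. These data produce the prescribed $\rho$, and $D+e^-(0,1)=D+e^+(1,0)=1$. Moreover,

$$\int\rho\,\omega\,d\tau=\int\omega\,d\tau-8\int_0^1\lambda\,\omega'\,d\tau .$$

Suppose there are at most $N$ switchings, and let $\omega_*=\max\omega$. Then $\int\omega\,d\tau\ge2\omega_*$. The primitive $\lambda_1$ of $\lambda$ vanishes at $0$ and $1$ and satisfies $0\le\lambda_1\le1/(4N)$. The derivative $\omega'$ decreases only at the local maxima, and there by at most $2\omega_*$. Hence

$$\int_0^1\lambda\,\omega'\,d\tau=-\int_0^1\lambda_1\,d\omega'\le\frac{N-1}{4N}\,\omega_*,$$

and (7) is positive.

Now let $\omega(0)=1$, and let $(\ln\omega)'$ equal $1$ for $\tau<0$, $\operatorname{sign}\lambda$ on $[0,1]$, and $-1$ for $\tau>1$. Then $1\le\omega<2$ on $[0,1]$ and $\omega(1)=1$. So $\int\omega\,d\tau<4$, while $\int_0^1\lambda\omega'\,d\tau\ge\int_0^1|\lambda|\,d\tau=1/2$. Thus (7) is negative. □

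By (a), the condition $D\ge0$ is not necessary, and the strict minimum principle does not make short pieces of a broken extremal optimal. By (b), the condition that replaces $D\ge0$ cannot be tested with a number of switchings independent of the number of constraints.

## 3 No-Gap Conditions in the General Problem on a Fixed Time Interval

### 3.1 Statement of the Problem and Assumptions

On a fixed interval $[t_0,t_f]$, with $p=(x(t_0),x(t_f))$, consider the problem

$$\min J(p),\qquad K(p)=0,\qquad\dot x=f(t,x,u),\qquad g(t,x,u)=0,\qquad\varphi(t,x,u)\le0. \tag{8}$$

All data are of class $C^2$, and controls are bounded and measurable. Put

$$G=(g,\varphi),\qquad H=\psi f,\qquad\bar H=H+\nu G,\qquad L=J+\beta K .$$

Let $w^0$ be admissible, with $u^0$ piecewise Lipschitz and having jumps at the interior points $\Theta=\{t_1,\dots,t_m\}$. These points divide the interval into closed *arcs*, at whose ends we use one-sided limits. We assume the following, with some $c_0>0$.

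**(A1)** On each arc, a set $I$ of components of $G$, including all those of $g$, vanishes identically along $w^0$. Their gradients $G_{iu}$ are linearly independent on the closed arc. The other components satisfy $G_i(t,w^0(t))\le-c_0\operatorname{dist}(t,\Theta)$.

**(A2)** At each point $(t_k,x^0(t_k),u^0(t_k\pm))$ there is a vector $h_0$ with $g_uh_0=0$ and $\varphi_{iu}h_0<0$ for all active $i$.

**(A3)** There are $\beta$, a Lipschitz function $\psi$ and a function $\nu$ such that

$$-\dot\psi=\bar H_x,\qquad\bar H_u=0,\qquad\psi(t_0)=-L_{x_0},\qquad\psi(t_f)=L_{x_f},$$

and $\psi_0(t):=-H(t,w^0(t),\psi(t))$ is continuous. On each arc, $\nu_i=0$ for $i\notin I$, and $\nu_i\ge c_0$ for the inequalities in $I$.

**(A4)** On each closed arc, $\bar H_{uu}$ is positive definite on $\ker G_{Iu}$.

It follows that $\nu$, $\dot\psi$ and $\dot\psi_0=-\bar H_t$ are Lipschitz on each arc. An inequality outside $I$ which is active at an end of the arc will be called *additional* there.

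Let $[\,\cdot\,]^k$ denote the jump at $t_k$. Let $Z$ be the space of tuples $z=(\bar t_1,\dots,\bar t_m,\bar x,\bar u)$, with $\bar u\in L^2$ and $\bar x\in W^{1,2}$ on each arc, such that

$$\dot{\bar x}=f_w\bar w,\qquad G_{Iw}\bar w=0,\qquad[\bar x]^k+[\dot x^0]^k\bar t_k=0 .$$

Here $\bar w=(\bar x,\bar u)$; we also write $\bar p=(\bar x(t_0),\bar x(t_f))$. The last assumption is normality.

**(A5)** The map $z\mapsto K'(p^0)\bar p$ is surjective on $Z$.

The kernel $\mathcal K$ of this map is the critical subspace. The quantities of [1, Sect. 4.3] are

$$D^k=\dot\psi^{k+}\dot x^{k-}-\dot\psi^{k-}\dot x^{k+}+[\dot\psi_0]^k, \tag{9}$$

$$\Omega(z)=\langle L_{pp}\bar p,\bar p\rangle+\int_{t_0}^{t_f}\langle\bar H_{ww}\bar w,\bar w\rangle\,dt+\sum_k\big(D^k\bar t_k^2+2[\dot\psi]^k\bar x^k_{\rm av}\bar t_k\big), \tag{10}$$

where $\dot x^{k\pm}=\dot x^0(t_k\pm)$ and $\bar x^k_{\rm av}=(\bar x^{k-}+\bar x^{k+})/2$. The displacement of the $k$th corner in the $(t,x)$-space is

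$$\bar y_k=(\bar t_k,\ \bar x^{k\pm}+\bar t_k\dot x^{k\pm}),$$

which is the same for both signs. All the examples of Sect. 2 satisfy (A1)–(A5) once the integral cost is written as an extra state variable.

### 3.2 The Corner Function. Main Result

When working near one break, we omit the index $k$ and put the origin of the space of $y=(t,x)$ at $(t_k,x^0(t_k))$. For $\sigma=\pm$, let $u^\sigma$ and $\nu^\sigma$ be the one-sided limits, and let $X^\sigma=(1,\dot x^\sigma)$. With derivatives taken at $(0,u^\sigma,\psi(t_k))$, define

$$M^\sigma=\{\hat\nu:\ H_u+\hat\nu G_u=0,\ \ \hat\nu_i\ge0\text{ and }\hat\nu_iG_i=0\text{ for all inequalities}\},$$

$$\mathcal C^\sigma=\{h:\ G_{Iu}h=0,\ \ \varphi_{iu}h\le0\text{ for all active }i\}.$$

By (A1) and (A2), $M^\sigma$ is a compact polytope, and it contains $\nu^\sigma$. Put

$$e^\sigma(y)=\inf_{h\in\mathcal C^\sigma}\ \max_{\hat\nu\in M^\sigma}\Big\{(\hat\nu-\nu^\sigma)G_yy+\tfrac12\langle\bar H_{uu}(\hat\nu)h,h\rangle\Big\}. \tag{11}$$

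This is the extra price of using the branch $\sigma$ at the point $y$. In problem (5)–(6) it is the function $e^\sigma$ of Sect. 2.2.

A *profile* is an integrable Lipschitz function $r:\mathbb R\to[0,\infty)$ with $0\le\dot r\le1$ for $s<0$ and $-1\le\dot r\le0$ for $s>0$. Given $r$ and $\bar y$, set

$$\theta^+=\mathbf 1_{s>0}+\dot r,\qquad\theta^-=1-\theta^+,\qquad y(s)=\bar y+sX^{\operatorname{sign}s}+r(s)(X^+-X^-).$$

Then $\dot y=\theta^-X^-+\theta^+X^+$. So $y(\cdot)$ is a relaxed trajectory that rounds off a corner placed at $\bar y$. We say that $r$ has *at most $N$ switchings* if $\theta^+$ takes only the values $0$ and $1$ and has at most $N$ jumps. The only profile with one switching is $r=0$. Define

$$\Phi(\bar y,r)=\int_{\mathbb R}\big(\theta^-e^-(y(s))+\theta^+e^+(y(s))+Dr(s)\big)\,ds, \tag{12}$$

$$E(\bar y)=\inf_r\Phi(\bar y,r),\qquad\widehat D=\inf_{r\ne0}\frac{\Phi(0,r)}{\int r\,ds}. \tag{13}$$

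We call $E$ the *corner function*. Let $E_N$ be the same infimum over the profiles with at most $N$ switchings. The scaling $r\mapsto\alpha r(\cdot/\alpha)$ shows that $E$ and $E_N$ are positively homogeneous of degree two. The number $\widehat D-D$ is an isoperimetric constant: the infimum of the ratio of a weighted length of the curve to the area it cuts off.

For a process $w$ in a small $\Theta$-weak neighbourhood, let $W$ be the set of times near $\Theta$ at which $u$ and $u^0$ lie on different branches. Put $\delta x=x-x^0$. Put $\delta u=u-u^0$ outside $W$ and $\delta u=0$ on $W$, and let

$$\gamma(w)=|\delta x(t_0)|^2+\int|\delta u|^2dt+\int_W\operatorname{dist}(t,\Theta)\,dt .$$

**Theorem 3.1** *Let (A1)–(A5) hold.*

*(a) If $w^0$ is a $\Theta$-weak minimum, then $\widehat D^k\ge0$ for all $k$, and*

$$\Omega(z)+2\sum_kE^k(\bar y_k)\ge0\qquad\text{for all }z\in\mathcal K. \tag{14}$$

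*(b) If $\widehat D^k>0$ for all $k$ and (14) is strict for $z\ne0$, then there is $c>0$ such that $J(p)-J(p^0)\ge c\gamma(w)$ for all admissible $w$ in a $\Theta$-weak neighbourhood. In particular, $w^0$ is a strict $\Theta$-weak minimum.*

*(c) With $E^k_N$ in place of $E^k$, inequality (14) is necessary for an $N$-switch minimum, and the hypotheses of (b) are sufficient for a strict one.*

If there are no additional inequalities, then $M^\sigma=\{\nu^\sigma\}$ and $e^\sigma=0$. So $\widehat D=D$, and $E=0$ when $D\ge0$. In this case we recover the conditions of [6, 7].

### 3.3 Proofs

Constants $C$ and $c$ are positive and may change from line to line.

**Lemma 3.1** *The function $e^\sigma$ is nonnegative, Lipschitz and positively homogeneous of degree one. It vanishes on a conic neighbourhood of $\sigma X^\sigma$.*

*Proof* Nonnegativity follows from (A4) by taking $\hat\nu=\nu^\sigma$. Finiteness and the Lipschitz property follow from the compactness of $M^\sigma$, and homogeneity follows by rescaling $h$.

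Let $\hat\nu\in M^\sigma$ and $\alpha=\sum_{i\notin I}\hat\nu_i$. Since $(\hat\nu-\nu^\sigma)G_u=0$, the linear independence in (A1) gives $|\hat\nu-\nu^\sigma|\le C\alpha$. On the side $\sigma$ of the break, (A1) also gives $(\hat\nu-\nu^\sigma)G(t,w^0(t))\le-c_0\alpha|t|$. Dividing by $|t|$ and letting $t\to0$, we obtain

$$(\hat\nu-\nu^\sigma)G_y\,\sigma X^\sigma\le-c_0\alpha. \tag{15}$$

So $(\hat\nu-\nu^\sigma)G_yy\le0$ in a neighbourhood of $\sigma X^\sigma$ independent of $\hat\nu$. It remains to take $h=0$ in (11). □

Call a pair $(y,u)$ *feasible* if it satisfies the mixed constraints. Let $\bar H_y^\sigma=-(\dot\psi_0^\sigma,\dot\psi^\sigma)$, and put

$$\Lambda^\sigma(y,u)=H(y,u,\psi(t_k))-H(0,u^\sigma,\psi(t_k))-\bar H^\sigma_yy .$$

The next lemma is a version of the sensitivity formula of [15, 16].

**Lemma 3.2** *(i) If $\varepsilon_n\downarrow0$, $y_n=O(\varepsilon_n)$, $u_n\to u^\sigma$ and the pairs $(y_n,u_n)$ are feasible, then $\Lambda^\sigma(y_n,u_n)\ge e^\sigma(y_n)-o(\varepsilon_n)$.*

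*(ii) Given $\hat y$ and $\delta>0$, there are a neighbourhood $\mathcal O$ of $\hat y$ and, for small $\varepsilon>0$, maps $U_\varepsilon$ with the following properties. They are defined and uniformly Lipschitz in a fixed neighbourhood of the origin, and $U_\varepsilon(0)=u^\sigma+O(\sqrt\varepsilon)$. For $y\in\mathcal O$ the pair $(\varepsilon y,U_\varepsilon(\varepsilon y))$ is feasible, and*

$$\Lambda^\sigma(\varepsilon y,U_\varepsilon(\varepsilon y))\le\varepsilon\big(e^\sigma(y)+\delta\big).$$

*Proof* (i) Suppose that $\Lambda^\sigma(y_n,u_n)\le e^\sigma(y_n)-\delta\varepsilon_n$ along a subsequence. Put $v_n=u_n-u^\sigma$ and $\mu_n=\max(|v_n|,\sqrt{\varepsilon_n})$. We may assume that $y_n/\varepsilon_n\to y$, $v_n/\mu_n\to h$ and $\varepsilon_n/\mu_n^2\to\alpha$.

First-order expansions give $g_uh=0$, $\varphi_{iu}h\le0$ for active $i$, and $H_uh\le0$. Since $H_u=-\nu^\sigma G_u$, the positivity of the multipliers in (A3) yields $h\in\mathcal C^\sigma$.

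For $\hat\nu\in M^\sigma$, expand $\Lambda^\sigma+\hat\nu G\le\Lambda^\sigma$ to second order and divide by $\mu_n^2$. In the limit,

$$(\hat\nu-\nu^\sigma)G_y\,\alpha y+\tfrac12\langle\bar H_{uu}(\hat\nu)h,h\rangle\le e^\sigma(\alpha y)-\alpha\delta .$$

If $\alpha>0$, this contradicts (11). If $\alpha=0$, then $|h|=1$, and it contradicts (A4).

(ii) Choose $h\in\mathcal C^\sigma$ for which the maximum in (11) at $\hat y$ is less than $e^\sigma(\hat y)+\delta/2$. By linear programming duality, this maximum equals the minimum over $v$ of

$$-\nu^\sigma G_y\hat y+H_uv+\tfrac12\langle H_{uu}h,h\rangle,$$

subject to the following conditions: the numbers $G_{iy}\hat y+G_{iu}v+\frac12\langle G_{iuu}h,h\rangle$ vanish for the equalities and are nonpositive for the active inequalities. Add a small positive multiple of $h_0$ to a minimizer $v$. The inequalities become strict, and the value stays below $e^\sigma(\hat y)+\delta/2$.

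Put $u_\varepsilon=u^\sigma+\sqrt\varepsilon h+\varepsilon v$. Since $H_uh=0$, at the point $(\varepsilon\hat y,u_\varepsilon)$ we have

$$g=o(\varepsilon),\qquad\varphi_i\le-c\varepsilon,\qquad\Lambda^\sigma\le\varepsilon\big(e^\sigma(\hat y)+\delta/2\big).$$

The implicit function theorem gives a Lipschitz map $\pi(y,u)$ with $g(y,\pi(y,u))=0$ and $|\pi(y,u)-u|\le C|g(y,u)|$. Set $U_\varepsilon=\pi(\cdot,u_\varepsilon)$. Passing from $(\varepsilon\hat y,u_\varepsilon)$ to $(\varepsilon y,U_\varepsilon(\varepsilon y))$ changes $\varphi$ and $\Lambda^\sigma$ by at most $C\varepsilon|y-\hat y|+o(\varepsilon)$. This proves the claim for small $\mathcal O$. □

*Properties of $\Phi$.* Every profile satisfies

$$\int r\,ds=\int|s||\dot r|\,ds\ge r(0)^2,\qquad\int|\dot r|\,ds=2r(0).$$

With $\sigma=\operatorname{sign}s$, we can therefore write

$$\Phi(\bar y,r)=\int\big(e^\sigma(y(s))+|\dot r|\,\kappa(s)\big)\,ds,\qquad\kappa:=e^{-\sigma}(y(s))-e^\sigma(y(s))+D|s| . \tag{16}$$

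Put $d^\sigma=D+e^{-\sigma}(\sigma X^\sigma)$ and $B=|\bar y|+r(0)$. Lemma 3.1 gives

$$0\le e^\sigma(y(s))\le CB\,\mathbf 1_{|s|\le CB},\qquad\big|\kappa(s)-d^\sigma|s|\big|\le CB. \tag{17}$$

In particular, (12) converges absolutely.

**Lemma 3.3** *(i) $|\Phi(\bar y,r)-\Phi(\bar y',r)|\le C|\bar y-\bar y'|\,(|\bar y|+|\bar y'|+r(0))$.*

*(ii) $D\le\widehat D\le\min(d^-,d^+)$.*

*(iii) If $r$ is supported in $[-S,S]$, then for each $n\ge1$ there is a profile $r_n$ with at most $4n$ switchings such that $|\Phi(\bar y,r_n)-\Phi(\bar y,r)|\le CS^2/n$.*

*(iv) $E=\inf_NE_N$.*

*Proof* Assertion (i) follows from (16), (17) and the Lipschitz property of $e^\pm$.

The first inequality in (ii) holds because $e^\pm\ge0$. For the second, take the trapezoidal profile with slopes $\pm1$ which equals $\delta$ on $[0,1]$. Then $\Phi(0,r)=d^+\delta+O(\delta^2)$ and $\int r\,ds=\delta+\delta^2$. Let $\delta\to0$, and argue in the same way on $[-1,0]$.

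For (iii), divide $[-S,S]$ into $2n$ equal cells. On each cell replace $\theta^+$ by the function with the same integral that equals first $0$ and then $1$. The new profile agrees with $r$ at the nodes, so $|r_n-r|\le S/n$. Freezing $y(s)$ at the left node of each cell changes either integrand in (12) by $O(S/n)$. After this, the integrals of the terms containing $e^\pm$ coincide. This proves (iii).

Finally, $(r-\delta)_+$ is a profile with compact support, and $\Phi(\bar y,(r-\delta)_+)\to\Phi(\bar y,r)$ as $\delta\downarrow0$ by dominated convergence in (16). Together with (iii), this gives (iv). □

*The increment of the Lagrange function.* For a solution of the differential equation, the transversality conditions give

$$L(p)-L(p^0)=\tfrac12\langle L_{pp}\delta p,\delta p\rangle+o(|\delta p|^2)+\int R\,dt, \tag{18}$$

where $R=H(t,w,\psi)-H(t,w^0,\psi)+\dot\psi\,\delta x$. Outside $W$, Taylor's formula for $\bar H$ yields

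$$R=\tfrac12\langle\bar H_{ww}\delta w,\delta w\rangle+o(|\delta w|^2)-\nu G(t,w). \tag{19}$$

Near a break, let $\sigma=\operatorname{sign}t$, let $u$ lie on the branch $\sigma'$, and let $y=(t,x(t))$. Using the continuity of $\psi_0$ and the relation $x=t\dot x^\sigma+\delta x+O(t^2)$, we find

$$R=\Lambda^{\sigma'}(y,u)+t\big(\dot\psi_0^\sigma-\dot\psi_0^{\sigma'}+\dot\psi^\sigma\dot x^{\sigma'}-\dot\psi^{\sigma'}\dot x^\sigma\big)+(\dot\psi^\sigma-\dot\psi^{\sigma'})\delta x+o(|y|)$$

as $(y,u)\to(0,u^{\sigma'})$. By (9), this means

$$R=\Lambda^{\sigma'}(y,u)+\sigma\mathbf 1_W\big(Dt+[\dot\psi]\delta x\big)+o(|y|). \tag{20}$$

We next record how (20) produces $\Phi$. Given $\bar t$, $\bar x^-$ and a profile $r$, define $\bar x^+$ and $\bar y$ as in Sect. 3.1, and put

$$\theta_*^\pm(s)=\theta^\pm(s-\bar t),\qquad y_*(s)=y(s-\bar t),\qquad\chi=\mathbf 1_{s>0}-\theta_*^+,\qquad\zeta(s)=\bar x^--[\dot x^0]\int_{-\infty}^s\chi .$$

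Direct integration gives

$$\int\chi\,ds=\bar t,\qquad\int s\chi\,ds=\frac{\bar t^2}2+\int r\,ds,\qquad\int\chi\zeta\,ds=\bar t\,\bar x_{\rm av}. \tag{21}$$

Also $y_*(s)=sX^{\operatorname{sign}s}+(0,\zeta(s))$, because both sides have the same derivative and the same asymptote at $-\infty$. Conversely, every measurable $\theta_*^+:\mathbb R\to[0,1]$ with $\int|s\chi|\,ds<\infty$ arises in this way from a unique pair $(\bar t,r)$. By (21), the integral

$$A(S):=\int_{-S}^S\big(\theta_*^-e^-(y_*)+\theta_*^+e^+(y_*)+\chi\,(Ds+[\dot\psi]\zeta)\big)\,ds$$

satisfies

$$A(\infty)=\Phi(\bar y,r)+\tfrac12D\bar t^2+[\dot\psi]\bar x_{\rm av}\bar t. \tag{22}$$

*Proof of necessity.* Fix $z\in\mathcal K$ and profiles $r_k$ with finitely many switchings (at most $N$ in case (c)). We prove that

$$\tfrac12\Omega(z)+\sum_k\Phi^k(\bar y_k,r_k)\ge0. \tag{23}$$

By Lemma 3.3(iv), this gives (14). For $z=0$, with all profiles but one equal to zero, it gives $\widehat D^k\ge0$.

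The elements with bounded $\bar u$ are dense in $Z$: one solves $G_{Iw}\bar w=0$ for the component of $\bar u$ orthogonal to $\ker G_{Iu}$ and truncates the other component. By (A5), there are such elements $z_j$ which $K'(p^0)\bar p$ maps to the standard basis. Hence the elements with bounded $\bar u$ are dense in $\mathcal K$ too. By Lemma 3.3(i), we may assume that $z$ is one of them. Put $z(\alpha)=z+\sum\alpha_jz_j$ for $|\alpha|\le\alpha_0\le1$.

Fix $S$ so large that all the jumps of $\theta_*^+$ lie in $(-S,S)$ for $|\alpha|\le1$. One more condition on $S$ is imposed below. Fix $\delta>0$. For each break, divide $[-S,S]$ into finitely many intervals. On each of them, $\theta_*^+$ is to be constant, and the closed piece of the curve $y_*$ is to lie in one neighbourhood $\mathcal O$ of Lemma 3.2(ii) for the corresponding branch. For $z(\alpha)$, shift the interior division points by $\bar t(\alpha)-\bar t$. These properties persist if $\alpha_0$ is small.

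Start from $x^0(t_0)+\varepsilon\bar x(\alpha)(t_0)$ and apply the following feedback.

- In the *windows* $|t-t_k|\le S\varepsilon$, use the map $U_\varepsilon$ attached to the interval that contains $(t-t_k)/\varepsilon$.
- Outside the windows, use $u=\pi_I(t,x,u^0(t)+\varepsilon\bar u(\alpha)(t))$. Here $\pi_I$ is given by the implicit function theorem: it is Lipschitz on each arc, takes values in $\{G_I=0\}$, and satisfies $|\pi_I(t,x,u)-u|\le C|G_I(t,x,u)|$.

The set $W$ has measure at most $C\varepsilon$, with $C$ independent of $S$ and $\delta$. The rest of the windows contributes $O(\varepsilon^{3/2})$ to the state. By Gronwall's inequality, $|\delta w|\le C_1\varepsilon$ outside the windows for all small $\varepsilon$, where $C_1$ is independent of $S$ and $\delta$. So, by (A1), the inequalities outside $I$ hold there if $S$ was chosen large enough.

Outside the windows, the correction made by $\pi_I$ is at most $C|\delta x-\varepsilon\bar x(\alpha)|+o(\varepsilon)$. Across a window, $\delta x$ changes by $-\varepsilon[\dot x^0]\bar t(\alpha)+o(\varepsilon)$. Proceeding arc by arc with Gronwall's inequality, we obtain, uniformly in $\alpha$,

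$$\delta w=\varepsilon\bar w(\alpha)+o(\varepsilon)\ \text{ outside the windows},\qquad(t,x(t))=\varepsilon y_*(t/\varepsilon)+o(\varepsilon)\ \text{ in each window},$$

where $y_*$ corresponds to $z(\alpha)$. By Lemma 3.2(ii), the mixed constraints hold in the windows as well.

The endpoints depend continuously on $\alpha$, and $K(p)=\varepsilon\alpha+o(\varepsilon)$ uniformly. Brouwer's theorem, applied to $\alpha\mapsto\alpha-K(p)/\varepsilon$, gives $\alpha(\varepsilon)\to0$ with $K(p)=0$. The resulting processes are admissible, enter every $\Theta$-weak neighbourhood, and have as many switchings as the profiles $r_k$.

In (18), use (19) outside the windows, where $\nu G=0$. Inside them, use (20) and Lemma 3.2(ii). We have $A^k(S)\le A^k(\infty)$, because $\chi=0$ outside $[-S,S]$. So (22) gives

$$0\le\limsup_{\varepsilon\to0}\frac{J(p)-J(p^0)}{\varepsilon^2}\le\tfrac12\Omega(z)+\sum_k\Phi^k(\bar y_k,r_k)+2mS\delta .$$

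Letting $\delta\to0$ proves (23). □

*Proof of sufficiency.* Suppose that the growth estimate fails. Then there are admissible processes $w_n\ne w^0$ entering every $\Theta$-weak neighbourhood, with $\varepsilon_n^2:=\gamma(w_n)\to0$ and

$$L(p_n)-L(p^0)\le o(\varepsilon_n^2). \tag{24}$$

The sets $W_n$ shrink to $\Theta$, and $\delta u_n\to0$ uniformly. The definition of $\gamma$ gives $\operatorname{meas}W_n=O(\varepsilon_n)$, and hence $\|\delta x_n\|_\infty=O(\varepsilon_n)$.

(i) *Passage to the limit.* Near $t_k$, put $\chi_n^k(s)=\operatorname{sign}(s)\,\mathbf 1_{W_n}(t_k+\varepsilon_ns)$, and extend this function by zero. Then $\int|s\chi^k_n|\,ds\le1$. Passing to a subsequence, we may assume that $\delta x_n(t_0)/\varepsilon_n$ converges, that $\delta u_n/\varepsilon_n\rightharpoonup\bar u$ in $L^2$, and that $\chi_n^k\to\chi^k$ weakly\* in $L^\infty$. The moment bound gives $\int\chi^k_n\to\int\chi^k=:\bar t_k$, and $\chi^k$ determines a profile $r_k$. If the $w_n$ have at most $N$ switchings near $t_k$, then so does $r_k$.

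Up to a term of $L^1$-norm $o(\varepsilon_n)$,

$$\delta\dot x_n=f_w\delta w_n-\sum_k[\dot x^0]^k\chi_n^k\big((t-t_k)/\varepsilon_n\big).$$

By variation of constants, $\delta x_n/\varepsilon_n$ converges boundedly outside $\Theta$ to a solution $\bar x$ of $\dot{\bar x}=f_w\bar w$ with jumps $-[\dot x^0]^k\bar t_k$. Likewise, $\delta x_n(t_k+\varepsilon_ns)/\varepsilon_n\to\zeta^k(s)$ locally uniformly in $s$. Clearly $K'(p^0)\bar p=0$. Denote the limit tuple by $z$.

(ii) *Lower estimates.* Fix a large $S$ and consider the windows $|t-t_k|\le S\varepsilon_n$. In the $k$th window, (20), Lemma 3.2(i) and weak\* convergence give

$$\liminf\varepsilon_n^{-2}\int R\,dt\ge A^k(S).$$

On $W_n$ outside the windows, apply (20) and Lemma 3.2(i) with $|t-t_k|$ in the role of $\varepsilon_n$. Since $d^\sigma\ge\widehat D>0$, for large $S$ and $n$ we obtain

$$R\ge\big(d^\sigma-C/S-o(1)\big)|t-t_k|\ge c\,|t-t_k|. \tag{25}$$

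Outside $W_n$ we have $-\nu G\ge c_0|G_I|$, and $G_I(t,w_n)\to0$ uniformly. So, for every fixed $\mu>0$ and all large $n$, (19) gives

$$R\ge\tfrac12\langle\bar H_{ww}\delta w_n,\delta w_n\rangle+\mu|G_{Iw}\delta w_n|^2-o(|\delta w_n|^2). \tag{26}$$

By (A4), for large $\mu$ this quadratic form is uniformly positive definite in $\delta u_n$. Its integral is therefore lower semicontinuous under the convergence in (i). Removing $W_n$ and the windows does not change the weak limit, since their measure tends to zero.

Insert these three estimates into (18), and let first $n\to\infty$ and then $S\to\infty$. By (22) and (24),

$$\tfrac12\Omega(z)+\sum_k\Phi^k(\bar y_k,r_k)+\mu\int|G_{Iw}\bar w|^2dt\le0$$

for all large $\mu$. Hence $G_{Iw}\bar w=0$ and $z\in\mathcal K$. The strict inequality (14) forces $z=0$. Then $\widehat D^k>0$ forces $r_k=0$, so $\chi^k=0$ for all $k$.

(iii) *The contradiction.* Fix $S$ for which (25) holds. Since $\chi_n^k$ has constant sign on each half-line and tends weakly\* to zero, the part of $W_n$ inside the windows has measure $o(\varepsilon_n)$. On this part $R\ge-C\varepsilon_n$, by (20) and Lemma 3.2(i). So it contributes at least $-o(\varepsilon_n^2)$ to (18), and $o(\varepsilon_n^2)$ to $\gamma(w_n)$.

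Use (25) on the rest of $W_n$, and (26) on the whole complement of $W_n$. Since $\|\delta x_n\|_2+|\delta p_n|=o(\varepsilon_n)$, we get

$$L(p_n)-L(p^0)\ge c\gamma(w_n)-o(\varepsilon_n^2).$$

This contradicts (24), and Theorem 3.1 is proved. □

## 4 The Number of Switchings

### 4.1 Main Results

Throughout this section we assume (A1)–(A5). By Theorem 3.1, the difference $E_N-E$ measures what is lost when only $N$ switchings are tested. The loss found in Sect. 2.1 has the largest possible order.

**Theorem 4.1** *(a) If $\widehat D>0$ at a break, then there is a constant $C$ such that*

$$0\le E_N(\bar y)-E(\bar y)\le\frac{C|\bar y|^2}N\qquad\text{for all }\bar y\text{ and all }N\ge1 .$$

*(b) In problem (1)–(2), $\widehat D>0$. For $\bar y=(\xi,0)$ with $\xi>0$, and for odd $N$, one has $E(\bar y)=\xi^2$ and $E_N(\bar y)=(1+1/N)\xi^2$.*

The next theorem says exactly when moving the break gives the true corner function.

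**Theorem 4.2** *At a given break, $E\equiv E_1$ iff*

$$\rho(y):=D+\nabla e^-(y)X^+-\nabla e^+(y)X^-\ge0\qquad\text{for almost all }y .$$

In problem (1)–(2), $\rho=-2$ on the sector $t>\max(0,2x)$.

Finally, we locate the threshold for the classical necessary condition. Count the additional inequalities separately at each of the $2m$ points $t_k\pm$, and add these numbers. In problem (1)–(2) the total is two.

**Theorem 4.3** *If the total number of additional inequalities is at most one, then at a $\Theta$-weak minimum $D^k\ge0$ for all $k$, and $\Omega\ge0$ on $\mathcal K$. If the total is two, each of these conclusions can fail.*

### 4.2 Proofs

*Proof of Theorem 4.1* (a) We have $E(0)=E_N(0)=0$, so by homogeneity we may assume $|\bar y|=1$. By Lemma 3.3(i),

$$\Phi(\bar y,r)\ge\widehat D\,r(0)^2-C(1+r(0)),\qquad\Phi(\bar y,0)\le C .$$

Hence $E$ and $E_N$ are bounded on the unit sphere, and in (13) it suffices to consider profiles with $r(0)\le C$.

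Take such a profile and a number $S>0$. Put $\delta=\max(r(-S),r(S))$. The profile $r_\delta=(r-\delta)_+$ is supported in $[-S,S]$, and its curve lies within $C\delta$ of that of $r$. We compare the two expressions (16).

By (17), the integrals of $e^\sigma$ differ by at most $C\delta$. On the set $\{r>\delta\}$ the derivatives of the profiles agree, so the integrals of $|\dot r|\kappa$ over this set also differ by at most $C\delta$. On the set $\{r\le\delta\}$ we have $\dot r_\delta=0$ a.e. The measure $|\dot r|\,ds$ has mass $2\delta$ there, of which at least $\delta$ lies in $\{|s|\ge S\}$. Since $\kappa\ge\widehat D|s|-C$, it follows that

$$\Phi(\bar y,r)-\Phi(\bar y,r_\delta)\ge(\widehat DS-C)\,\delta .$$

So for a fixed $S$, independent of $\bar y$, the infimum $E(\bar y)$ may be taken over the profiles supported in $[-S,S]$. Lemma 3.3(iii) with $n=\lfloor N/4\rfloor$ proves the estimate for $N\ge4$. For $N<4$ it follows from boundedness.

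(b) In this problem $\mathcal C^\pm=\{0\}$, and the two inequality multipliers in $M^\pm$ are arbitrary nonnegative numbers with sum $4$. So $e^-=4(t-2x)_+$, $e^+=4(-t)_+$ and $\widehat D\ge D=2$. The extra cost coordinate does not enter $e^\pm$, and we omit it.

After scaling down, a profile with finitely many switchings corresponds to the control $u=\theta_*^+$, with $\bar t=\xi$ and $\bar x^-=0$. The graph of $x$ is then the curve $y_*$. For the least feasible $v$, (21) gives $P=\xi^2+\Phi(\bar y,r)$. Lemma 2.1 yields the value of $E_N$, and Lemma 3.3(iv) yields that of $E$. □

*Proof of Theorem 4.2* Let $r$ have finitely many switchings. Put $a=r+(-s)_+$ and $b=r+s_+$. Then

$$y(s)=\bar y-aX^-+bX^+,\qquad\theta^-ds=-da,\qquad\theta^+ds=db .$$

The staircase $(a(s),b(s))$ cuts off from the quadrant a region $Y$ of area $\int r\,ds$. The difference $\Delta(\bar y)=\Phi(\bar y,r)-\Phi(\bar y,0)$ is an integral over a bounded interval. Convolving it with a smooth, compactly supported probability density $j$ amounts to replacing $e^\pm$ by $e^\pm*j$. Green's formula then gives

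$$(\Delta*j)(\bar y)=\iint_Y(\rho*j)(\bar y-aX^-+bX^+)\,da\,db .$$

If $\rho\ge0$ a.e., then $\Delta\ge0$ by continuity, and $E=E_1$ by Lemma 3.3(iv). Conversely, if $E=E_1$, then $\Delta\ge0$ for every such $r$. Taking small squares for $Y$, we get $\rho*j\ge0$ for every $j$. So $\rho\ge0$ a.e. □

*Proof of Theorem 4.3* On a side with no additional inequality, $e^\sigma=0$. Every break has such a side, so $\widehat D^k=D^k$ by Lemma 3.3(ii). Theorem 3.1 gives $D^k\ge0$.

At most one of the polytopes $M^\sigma$, say at $t_k$, is not a single point. By (A1), it is a segment issuing from $\nu^\sigma$ in some direction $\nu'$. Then $e^\sigma$ vanishes on the half-space $\nu'G_yy\le0$, which contains $\sigma X^\sigma$ by (15).

Given $z\in\mathcal K$, replace it by $-z$ if necessary so that $\bar y_k$ lies in this half-space. This does not change $\Omega(z)$. Now $E^l(\bar y_l)\le\Phi^l(\bar y_l,0)=0$ for all $l$, and (14) gives $\Omega(z)\ge0$.

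For a total of two, use Theorem 2.1(a) with $1<c\le2$, and Theorem 2.3(a) with $-1/2\le D<0$. □

## 5 Conclusions and Perspectives

In the quadratic theory of broken extremals, linear independence cannot be weakened to positive linear independence. Within the class (A1)–(A5), the classical necessary condition survives one additional inequality and can fail with two. In problem (1)–(2) with $\Gamma=-c\xi^2$, that condition places the threshold of optimality at $c=1$, moving the break places it at $c=3$, and $N$ switchings ($N$ odd) place it at $2+1/N$. The true value is $2$. In this class, the correct conditions replace $D$ by the constant $\widehat D$ and add the corner function to $\Omega$.

The examples refute any general extension of the quadratic theory that covers the class (A1)–(A5). Our positive results are proved only within this class, and the following questions remain open.

1. What is the form of Theorem 3.1 without normality or strict complementarity? One then has both an infimum over profiles and a maximum over multipliers, and it is not clear whether they can be interchanged.
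2. If an additional inequality is reached tangentially, the last assertion of Lemma 3.1 may fail and the integral (12) may diverge. Which order of growth corresponds to this case?
3. Is there a Jacobi or Riccati test for (14), in the spirit of [8, 11]? Theorem 2.2 suggests that its jump condition at the corner must be nonlinear.
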